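# Nearly Smallest Discretizations for Stochastic Programs with Recourse: Fixed Dimension and Bounded Density Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose the partition that defines a conditional-mean discretization of a two-stage stochastic linear program with random right-hand side. We assume a fixed number $m$ of recourse constraints, complete recourse, a bounded first stage, and a density that varies by at most a fixed factor $\kappa$ on a convex support. Independence is not needed. For every $\varepsilon>0$ and every $N$, one partition with at most $(1+\varepsilon)N+K(m,\kappa,\varepsilon)$ cells gives a lower bound as large as that of any $N$-cell partition, with the first stage reoptimized. It even matches the bound obtained when the $N$-cell partition may depend on the first-stage decision. For rational data and a piecewise polynomial density, we find such a partition, up to an additive error $2^{-b}$, in time polynomial in $b$ and the length of the data. Without extra cells this task is NP-hard, already for $m=N=2$.

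## Introduction

A stochastic program with a continuous right-hand side is commonly approximated by partitioning the support and replacing each cell by its conditional mean. The resulting linear program gives a lower bound, and its size is proportional to the number of cells. We ask how to obtain the best bound for a given size.

Hiller [12] posed this question for a single cut across one coordinate, with independent random variables. He set aside the problem of maximizing the bound itself, because the first-stage decision changes with the cut. Instead he fixed that decision, which amounts to a Lagrangean relaxation, and reduced the choice of the cut to a finite search (his Theorems 3.3 and 3.4).

Further refinement rules were developed by Birge and Wets [5]. The adaptive partition methods of Song and Luedtke [19], Ramirez-Pico and Moreno [18], and Forcier and Leclère [8] construct partitions that are exact at the current decision, and they converge. They do not compete with the best partition of a prescribed size.

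For a fixed decision, the problem is one of facility location with a Bregman distance, as Gaubert, McEneaney and Qu [10] observed in another setting. Approximation schemes are known for Euclidean and doubling distances [3], [7], [9], and for Bregman distances comparable to a quadratic when the number of facilities is fixed [1]. A polyhedral recourse function has neither structure, and these results involve no minimization over a first stage.

We return to the problem that Hiller set aside, and allow any number of cells of any shape. Let $z(P)$ be the bound given by a partition $P$, and let $z_N$ be the best bound with $N$ cells. Let $\bar z_N\ge z_N$ be the bound obtained if the partition may be chosen after the decision. In fixed dimension and for a bounded density ratio (Assumptions 1 and 2 below), we prove that some $P$ satisfies

$$|P|\le(1+\varepsilon)N+K,\qquad z(P)\ \ge\ \bar z_N\ \ge\ z_N .$$

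The constant $K$ does not depend on $N$ or on the linear programming data (Theorem 4.2). For rational data and a piecewise polynomial density, we compute such a partition in polynomial time, losing at most $2^{-b}$ in the bound (Theorem 5.1).

Standard tools give less. Carathéodory's theorem gives the existence statement with $(m+1)N$ cells. The greedy analysis of [16] needs a multiple of $N$ that grows with $b$, even for a fixed decision. We know of no earlier result that brings the factor close to one. Our result is theoretical, since the exponent of the running time depends on $m$, $\kappa$ and $\varepsilon$.

Several ideas are borrowed. Analyzing local search through small blocks follows [3], [7], [9]. Pricing the number of facilities and then combining solutions follows Jain and Vazirani [14] and Li and Svensson [15]. Our rounding steps are of Shapley–Folkman type [2].

Section 1 states the problem, and Section 2 expresses it through sets of dual vertices. Section 3 splits any two such sets into small, nearly independent blocks. Section 4 uses the blocks to prove the existence theorem, and Section 5 gives the algorithm. Section 6 shows that neither the extra cells nor the assumption on the distribution can simply be dropped.

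## Section 1: The Problem

We consider

$$z^*=\min_{x\in X}\ cx+E\,Q(\xi-Tx),\qquad Q(u)=\min\{qy:\ By=u,\ y\ge0\},\tag{1.1}$$

where $\xi\in\mathbb R^m$. The dimensions of $x$ and $y$ and the number of first-stage constraints are arbitrary.

**Assumption 1:** The polyhedra $X$ and $\Gamma=\{\gamma:\gamma B\le q\}$ are nonempty and bounded.

Thus recourse is complete, and $Q(u)=\max_{\gamma\in\mathcal V}\gamma u$, where $\mathcal V$ is the vertex set of $\Gamma$.

**Assumption 2:** The support $\Xi$ of $\xi$ is a convex body in $\mathbb R^m$, and $\xi$ has a density $f$ with $\sup_\Xi f\le\kappa\inf_\Xi f$.

Products of positive continuous densities on closed intervals satisfy Assumption 2. The next assumption is used only in statements about running time.

**Assumption 3:** The data are rational, $\Xi$ is a polytope, and $f$ is a polynomial on each member of a given subdivision of $\Xi$ into rational polytopes. All coefficients of these polynomials are rational and are listed.

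**Definition 1.1:** For a finite measurable partition $P$ of $\Xi$, let $p_C=\Pr(\xi\in C)$ and $\xi_C=E[\xi\mid\xi\in C]$, ignoring null cells. Put

$$J_P(\chi)=\sum_{C\in P}p_C\,Q(\xi_C-\chi),\qquad z(P)=\min_{x\in X}\ cx+J_P(Tx).$$

The **partition selection problem** and its relaxation are

$$z_N=\sup_{|P|\le N}z(P),\qquad \bar z_N=\min_{x\in X}\ \sup_{|P|\le N}\ \{cx+J_P(Tx)\}.\tag{1.2}$$

By weak duality and Jensen's inequality, $z_N\le\bar z_N\le z^*$. The problem treated in [12] is the inner supremum in $\bar z_2$, at one $x$ and over coordinate cuts.

Throughout, $m$, $\kappa$ and $\varepsilon$ are fixed, and $\beta\in(0,1)$ is a tolerance. *Polynomial* means polynomial in the length of the data and $\log(1/\beta)$. A number is *moderate* if it is at most $2$ to a polynomial power.

In fixed dimension, the vertices of a rational polytope and the integrals of polynomials over it can be computed in polynomial time. We also use three polynomial-time consequences of the ellipsoid method [11].

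1. A convex function with computable values and subgradients and a moderate Lipschitz constant can be minimized over a box to within $\beta$.
2. A convex body with a separation oracle, a moderate outer radius and a moderate reciprocal inner radius can be *rounded*. That is, a rational affine map places it between the unit ball and a concentric ball whose radius depends only on the dimension.
3. Polynomially many cuts, each through a query point chosen by the method, reduce a box to a set whose volume is below the reciprocal of any prescribed moderate number.

Rounding is always possible, without regard to time, by John's theorem.

## Section 2: Reduction to Sets of Dual Vertices

We first eliminate $x$. Let $g_0=\max_{\gamma\in\Gamma}\|\gamma\|_\infty$ and

$$\varphi(\chi)=\min_{x\in X}\ cx+(g_0+1)\|\chi-Tx\|_1,\qquad\chi\in\mathbb R^m.$$

This function is convex and Lipschitz, and is evaluated by linear programming. If $G$ is $g_0$-Lipschitz in $\|\cdot\|_1$, then

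$$\min(\varphi+G)=\min_{x\in X}\{cx+G(Tx)\},\qquad(\varphi+G)(\chi)\ge\min(\varphi+G)+\operatorname{dist}_1(\chi,TX).\tag{2.1}$$

Every function that we add to $\varphi$ has this Lipschitz property. Hence all minimizers lie in one full-dimensional box $D\supseteq TX$ of moderate size.

For nonempty $S\subseteq\mathcal V$, let

$$V_S(\chi)=E\max_{\gamma\in S}\gamma(\xi-\chi),\qquad v_N(\chi)=\max_{|S|\le N}V_S(\chi).$$

Let $P(S,\bar\chi)$ partition $\Xi$ according to which $\gamma\in S$ maximizes $\gamma(\xi-\bar\chi)$, with ties broken in a fixed order. Its cells $C_\gamma$ are the intersections of $\Xi$ with polyhedral cones with apex $\bar\chi$. Ties have probability zero. So $V_S$ is differentiable, and its tangent at $\bar\chi$ is

$$h_{S,\bar\chi}(\chi)=\sum_{\gamma\in S}p_{C_\gamma}\,\gamma(\xi_{C_\gamma}-\chi).$$

**Lemma 2.1:** $J_{P(S,\bar\chi)}\ge h_{S,\bar\chi}$ everywhere, and $\bar z_N=\min(\varphi+v_N)$.

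**Proof:** The first claim follows from $Q(u)\ge\gamma u$. At $\chi=\bar\chi$ it gives $\sup_{|P|\le N}J_P(\chi)\ge v_N(\chi)$. Conversely, given $P$ and $\chi$, let $S$ contain an optimal dual vertex at $\xi_C-\chi$ for each cell $C$. Then $J_P(\chi)\le V_S(\chi)$. Now apply (2.1). ☒

**Definition 2.1:** A **mixture** is a finite family of nonempty sets $S_i\subseteq\mathcal V$ with positive weights $\lambda_i$ summing to one. Its **size** is $\sum\lambda_i|S_i|$, its **objective** is $\varphi+\sum\lambda_iV_{S_i}$, and its **value** is the minimum of its objective.

**Lemma 2.2:** Write the objective of a mixture as $\psi+G$, where $G$ is the sum of some of the terms $\lambda_iV_{S_i}$. Let $G_{\bar\chi}$ be the tangent of $G$ at $\bar\chi$. If $\chi^*$ minimizes $\psi+G$, then $\min(\psi+G_{\chi^*})=\min(\psi+G)$. Under Assumption 3, a rational $\bar\chi$ with $\min(\psi+G_{\bar\chi})\ge\min(\psi+G)-\beta$ can be found in polynomial time.

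**Proof:** The first claim holds because $-\nabla G(\chi^*)\in\partial\psi(\chi^*)$.

Moving $\chi$ a distance $t$ changes the maximizing vertex only for $\xi$ within distance $t$ of one of at most $|\mathcal V|^2$ hyperplanes. Since $f\le\kappa/\operatorname{vol}\Xi$, the gradient of $G$ has a moderate Lipschitz constant $M$.

Let $\bar\chi\in D$ minimize $\psi+G$ to within $\beta'$. The first claim gives $G(\bar\chi)-G_{\chi^*}(\bar\chi)\le\beta'$. The standard inequality for smooth convex functions then gives $|\nabla G(\bar\chi)-\nabla G(\chi^*)|^2\le2M\beta'$. Hence $G_{\bar\chi}\ge G_{\chi^*}-\sqrt{2M\beta'}\operatorname{diam}D$ on $D$. Choose $\beta'$ so that the last term is at most $\beta$. ☒

By these lemmas, a single set $S$ yields a partition with at most $|S|$ cells whose bound is at least $\min(\varphi+V_S)$. Duality, however, produces mixtures. Our main task is to turn a mixture into a single set of nearly the same size.

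## Section 3: Analysis of Two Sets of Affine Functions

In this section integrals are Lebesgue integrals in $\mathbb R^d$. For a finite set $S$ of affine functions, $Q_S$ denotes their maximum. We write $u^\pm=\max(\pm u,0)$. The average and the supremum norm of $u$ on $C$ are $\langle u\rangle_C$ and $\|u\|_C$. For a convex body $C$ with centroid $z$ and for $0<\theta<1$, put $C^\theta=z+(1-\theta)(C-z)$.

**Lemma 3.1:** There is $K(\theta)\ge1$, depending only on $d$ and $\theta$, such that for all $y\in C^\theta$:

a) $|u(y)|\le K(\theta)\langle|u|\rangle_C$ for every concave $u$;

b) $\|u\|_C\le K(\theta)\big(\langle u^+\rangle_C+u(y)^-\big)$ for every affine $u$.

**Proof:** Let $u$ be concave and $y'\in C$. The average of $u$ over $(y'+C)/2$ is at least $(u(y')+\langle u\rangle_C)/2$. Therefore

$$u(y')\le(2^{d+1}+1)\langle|u|\rangle_C.\tag{3.1}$$

The body $C'=y+\theta(C-z)$ lies in $C$, has centroid $y$, and has relative volume $\theta^d$. Jensen's inequality gives $u(y)\ge\langle u\rangle_{C'}\ge-\theta^{-d}\langle|u|\rangle_C$. This proves a).

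For affine $u$, put $u_0=u-u(z)$. Then $u(y)=\langle u\rangle_{C'}\le\theta^{-d}\langle u^+\rangle_C$, and

$$\tfrac\theta2\langle|u_0|\rangle_C=\langle(u-u(y))^+\rangle_{C'}\le\theta^{-d}\langle u^+\rangle_C+u(y)^-.$$

Apply (3.1) to $\pm u_0$, and use $\|u\|_C\le|u(y)|+2\|u_0\|_C$. ☒

The next lemma will group ellipsoids of similar position and shape. It is an elementary counterpart of the finite asymptotic dimension of homogeneous spaces [6], and its proof uses the shifting technique of [13].

**Lemma 3.2:** For all $k$, $K$ and $\zeta>0$ there is $K'$ with the following property. Let each vertex $s$ of a finite graph with nonnegative edge weights carry a lower triangular $k\times k$ matrix $M_s$ with positive diagonal. Suppose $\|M_s^{-1}M_u\|\le K$ for every ordered adjacent pair. Then the vertices can be divided into classes such that

a) the edges between classes carry at most a fraction $\zeta$ of the weight;

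b) $\|M_s^{-1}M_u\|\le K'$ whenever $s$ and $u$ share a class.

For rational data the classes can be found in polynomial time.

**Proof:** Here *bounded* means bounded in terms of $k,K,\zeta$. Suppose a real function on a class changes by at most $a$ along each edge inside the class. Let $p=\lceil k^2/\zeta\rceil$. Divide the line into half-open intervals of length $pa$, using one of the shifts $0,a,\dots,(p-1)a$. Each edge is separated by at most one shift, so some shift separates at most a fraction $1/p$ of the weight inside the class. Within each resulting class the function varies by at most $pa$. We call this *slicing*. We slice in at most $k^2$ rounds, which gives a).

First slice by $\lfloor\log_2(M_s)_{ii}\rfloor$ for each $i$. These functions have bounded increments, because $(M_s^{-1}M_u)_{ii}=(M_u)_{ii}/(M_s)_{ii}$. Then multiply each $M_s$ on the right by a positive diagonal matrix, bounded together with its inverse, so that all matrices in a class have the same diagonal. It suffices to treat the new matrices. Within a class, $M_s^{-1}M_u$ now has unit diagonal, and it is still bounded on edges.

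Suppose inductively that, within each class, the entries $(i,j)$ of all $M_s^{-1}M_u$ with $i-j<h$ are bounded. Fix a member $0$ of the class. Put $Y_s=M_0^{-1}M_s$ and $G=M_s^{-1}M_u$. Since $Y_u=Y_sG$, for $i-j=h$ we have

$$(Y_u)_{ij}-(Y_s)_{ij}-G_{ij}=\sum_{j<l<i}(Y_s)_{il}G_{lj}.$$

The right side is bounded. Hence $s\mapsto(Y_s)_{ij}$ has bounded increments on edges, and we slice by it. The same identity then bounds $G_{ij}$ for all pairs in a new class. Induction on $h=1,\dots,k-1$ gives b). ☒

Let $A$ and $O$ be nonempty finite sets of affine functions. A function in both is counted as two members, so there are $n=|A|+|O|$ members. Suppose we are given a **reserve** $R\subseteq A$ and a division of the members into **blocks**. Call $S\subseteq A\cup O$ **admissible** if it contains $R$ and, for each block, contains either all of its members from $A$ or all of its members from $O$.

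**Theorem 3.1:** For every $d$ and $\delta\in(0,1)$ there is $r$ with the following property. For any $A$, $O$ and convex body $\Omega\subset\mathbb R^d$, there are a nonempty reserve with $|R|\le\delta n+1$, blocks of size at most $r$, and a function $e\ge0$ such that

$$Q_S\ge\min(Q_A,Q_O)-e\ \text{ on }\Omega\text{ for every admissible }S,\qquad\int_\Omega e\le\delta\int_\Omega|Q_A-Q_O|.$$

If $\Omega$ is a polytope and the data are rational, the reserve and the blocks can be found in polynomial time for fixed $d$ and $\delta$.

**Proof:** Put $w=|Q_A-Q_O|$ and $W=\int_\Omega w$. If $W=0$, then $Q_A=Q_{A\cap O}$ on $\Omega$. In that case pair the two copies of each common function, leave the other members single, and reserve any one member of $A$. So assume $W>0$.

The *cell* $C_s$ of a member $s$ is the part of $\Omega$ where $s$ attains the maximum of its own set. Members with null cells become singleton blocks and need no further treatment. For the others, let $\nu_s$ be the volume of $C_s$ and $z_s$ its centroid, and put

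$$\bar w_s=\langle w\rangle_{C_s},\qquad t_s=\frac W{n\nu_s}.$$

Then $\sum\nu_s\bar w_s=2W$ and $\sum\nu_st_s\le W$.

Let $H$ be the convex hull of $A\cup O$ in the space of affine functions. For $\ell\in H$, put $\sigma_\ell=\max(Q_A,Q_O)-\ell\ge0$. On $C_s$ we have $(\ell-s)^+\le\sigma_s\le w$ and $(\ell-s)^-\le\sigma_\ell$. Also, on $C_s$ the function $w$ is the absolute value of a concave function, namely $s$ minus the maximum of the other set. Lemma 3.1 therefore gives

$$w(y)\le K(\theta)\bar w_s,\qquad\|\ell-s\|_{C_s}\le K(\theta)\big(\bar w_s+\sigma_\ell(y)\big)\qquad(y\in C_s^\theta,\ \ell\in H).\tag{3.2}$$

*Step 1: The loss cannot concentrate within a cell.* Whatever nonempty reserve and blocks are chosen, define $e$ as the maximum of $(\min(Q_A,Q_O)-Q_S)^+$ over admissible $S$.

Choose $y\in C_s^{1/2}$ with $(w+e)(y)\le2^d\langle w+e\rangle_{C_s}$. Every admissible $S$ contains an $\ell$ with $\sigma_\ell(y)\le(w+e)(y)$. On $C_s$ we have $\min(Q_A,Q_O)-Q_S\le s-\ell$. So (3.2) gives

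$$\|e\|_{C_s}\le K_0\langle w+e\rangle_{C_s},\qquad K_0=(2^d+1)K(1/2).\tag{3.3}$$

Set $\eta=\delta/(16K_0)$. The *core* of $s$ is $C_s^{\eta/d}$. It misses at most a fraction $\eta$ of the cell. From now on, *bounded* and $O(\cdot)$ refer to constants depending only on $d$ and $\delta$.

*Step 2: Protecting one member.* Say that $R$ *protects* $s$ if

$$Q_A-Q_R\le\eta(\bar w_s+t_s)\quad\text{on the core of }s.$$

Let $A(s)$ consist of the members of $A$ whose cells meet the core of $s$. At a point where they meet, $\sigma_a\le w$. So (3.2) gives $\|a-s\|_{C_s}=O(\bar w_s)$ for all $a\in A(s)$.

Take a maximal subset of $A(s)$ whose pairwise distances in $\|\cdot\|_{C_s}$ exceed $\eta\bar w_s$. It protects $s$. By a volume comparison in dimension $d+1$, its size is at most a constant $r_1$.

*Step 3: A graph on the members.* Put $\alpha=\delta/(4r_1+1)$. Call $s$ *heavy* if $\bar w_s>t_s/\alpha$, and *light* otherwise. At most $2\alpha n$ members are heavy.

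Join $a\in A$ to $o\in O$ if their cores meet, and let $I_{ao}$ be the intersection of the cores. Give the edge the weight $\operatorname{vol}(I_{ao})/\max(\nu_a,\nu_o)$. Note that

$$\sum\frac{\operatorname{vol}(I_{ao})}{\min(\nu_a,\nu_o)}\le\sum\operatorname{vol}(I_{ao})\Big(\frac1{\nu_a}+\frac1{\nu_o}\Big)\le n.$$

Call an edge *unbalanced* if $\min(\nu_a,\nu_o)<\alpha\eta\max(\nu_a,\nu_o)$. The total weight is at most $n$, and the unbalanced edges weigh at most $\alpha\eta n$. Call an edge *regular* if it is balanced and both ends are light.

*Step 4: Grouping the light members.* Adjacent cells may have very different shapes, so we compare caps of $H$ instead, in the spirit of [4]. For light $s$, the inequality $\sigma_\ell\le w+|\ell-s|$ on $C_s$ and (3.2) give a constant $K_1$ such that

$$\sigma_\ell(y')\le K_1\big(t_s+\sigma_\ell(y)\big)\quad\text{for }\ell\in H\text{ and }y,y'\text{ in the core of }s.\tag{3.4}$$

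Define the cap $U_s=\{\ell\in H:\sigma_\ell(z_s)\le t_s\}$. Some $\ell^*\in H$ has $\sigma_{\ell^*}(z_s)=0$. If $\ell\in H$, $\lambda\ge1$ and $\sigma_\ell(z_s)\le\lambda t_s$, then $\ell^*+(\ell-\ell^*)/\lambda\in U_s$. In particular, $U_s$ has the same dimension $k\le d+1$ as $H$.

Identify the affine hull of $H$ with $\mathbb R^k$, and let $\mathbb B$ be the unit ball. Rounding $U_s$ gives

$$c_s+L_s\mathbb B\subseteq U_s\subseteq c_s+K_2L_s\mathbb B,$$

where $K_2$ depends only on $k$. By Cholesky factorization we may take $L_s$ lower triangular with positive diagonal. The preceding observation shows that

$$\ell\in H,\ \ \lambda\ge1,\ \ \sigma_\ell(z_s)\le\lambda t_s\quad\Longrightarrow\quad|L_s^{-1}(\ell-c_s)|\le2\lambda K_2.\tag{3.5}$$

Let $s,u$ be the ends of a regular edge, in either order. Then $t_u\le t_s/(\alpha\eta)$. Applying (3.4) twice, through a common point of the cores, gives $\sigma_\ell(z_s)=O(t_s)$ for all $\ell\in U_u$. By (3.5), both $L_s^{-1}(c_u-c_s)$ and $L_s^{-1}L_u$ are bounded. These are the nonconstant blocks of $M_s^{-1}M_u$, where

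$$M_s=\begin{pmatrix}1&0\\c_s&L_s\end{pmatrix}.$$

Apply Lemma 3.2 to the light members and the regular edges, with $\zeta=\alpha\eta$. The regular edges between classes weigh at most $\alpha\eta n$. Within each class, all $L_s^{-1}(c_u-c_s)$ and $L_s^{-1}L_u$ are bounded.

*Step 5: Protecting a whole class.* Fix a member $u$ of a class. Let $s$ be any member of that class, and let $a\in A(s)$. By (3.2) and (3.4), $\sigma_a(z_s)=O(t_s)$. By (3.5) and Step 4, $L_u^{-1}(a-c_u)$ is bounded.

Hence, for any constant $\rho>0$, the union of these sets $A(s)$ contains a $\rho$-net of bounded size for the norm $|L_u^{-1}\cdot|$. Choose $\rho$ so small that every $a\in A(s)$ has a net point $a'$ with $|L_s^{-1}(a-a')|\le\eta/(2K_1)$.

Then $a-a'=\frac\eta{2K_1}(\ell-c_s)$ for some $\ell\in U_s$. By (3.4), both $\sigma_\ell$ and $\sigma_{c_s}$ lie in $[0,2K_1t_s]$ on the core of $s$. So $|a-a'|\le\eta t_s$ there. Thus a subset of $A$ of size at most a constant $r_2$ protects every member of the class.

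*Step 6: The blocks and the reserve.* Put $r=\lceil r_2/\alpha\rceil$. The classes of size at most $r$ are blocks, and all other members are singleton blocks.

Call an edge *cut* if it is unbalanced, or if it is regular and joins two classes. For each cut edge, charge $I_{ao}$ to an end with the larger cell. Let $Z_s\subseteq C_s$ be the union of the sets charged to $s$. Then $\sum_s\operatorname{vol}(Z_s)/\nu_s\le2\alpha\eta n$. So at most $2\alpha n$ members are *overloaded*, meaning that $\operatorname{vol}(Z_s)>\eta\nu_s$.

Form $R$ by protecting the heavy and the overloaded members as in Step 2, and the classes larger than $r$ as in Step 5. Add one member of $A$ if $R$ is empty. Then

$$|R|\le4\alpha nr_1+\alpha n+1=\delta n+1.$$

*Step 7: The loss.* Let $y\in C_a\cap C_o$. If $a$ and $o$ share a block, every admissible set contains one of them, so $e(y)=0$.

Suppose they lie in different blocks and $y\in I_{ao}$. Then one end is heavy, or the edge is cut, or both ends lie in one large class. In every case $y$ lies in the core of a protected member, or in $Z_s$ for a member $s$ that is not overloaded.

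The protected cores contribute at most $\eta\sum\nu_s(\bar w_s+t_s)\le3\eta W$ to $\int e$. The remaining points with $e>0$ are covered by the parts of the cells outside their cores and by the sets $Z_s$ of members that are not overloaded. These take up at most a fraction $2\eta$ of each cell. By (3.3),

$$\int e\le3\eta W+2\eta K_0\sum_s\int_{C_s}(w+e)\le\frac{3\delta}{16}W+\frac\delta4\Big(W+\int e\Big).$$

Since $e$ is bounded, it follows that $\int e\le\delta W$.

*Computation.* Take all constants rational. The cells, cores and caps are polynomially many rational polytopes in fixed dimension, and the nets can be chosen greedily. To obtain a rational $L_s$, take the rational $LDL^{\mathsf T}$ factorization of the matrix of the rounding ellipsoid, and round the square roots of the diagonal down to powers of two. This at most doubles $K_2$. ☒

## Section 4: Combining the Sets of a Mixture

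Fix two sets $A$ and $O$ of a mixture, with weights $\omega(1-\lambda)$ and $\omega\lambda$. Let $\psi$ be the objective with their two terms removed, and put $F_S=\psi+\omega V_S$. The value of the mixture is

$$z=\min\big[(1-\lambda)F_A+\lambda F_O\big].$$

Replacing both sets by one set $S$ of weight $\omega$ gives the value $\min F_S$. We begin with a step that is economical when one weight is small.

**Lemma 4.1:** For nonempty $S,U\subseteq\mathcal V$ and $0<\alpha<1$, there is a set $S'$ with $S\subseteq S'\subseteq S\cup U$ such that

$$|S'|\le|S|+\alpha|U|+m+2,\qquad\min F_{S'}\ge\min\big[(1-\alpha)F_S+\alpha F_U\big].$$

Under Assumption 3 it can be found in polynomial time, with a loss of $\beta$ in the last inequality.

**Proof:** Take $\bar\chi$ from Lemma 2.2, applied to $G=\omega[(1-\alpha)V_S+\alpha V_U]$. Let $h_S$ and $h_U$ be the tangents of $V_S$ and $V_U$ at $\bar\chi$. Let $C_\gamma$ be the cells of $P(U,\bar\chi)$, and let $\gamma_S(\xi)\in S$ maximize $\gamma(\xi-\bar\chi)$. The affine functions

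$$d_\gamma(\chi)=E\big[1_{C_\gamma}(\xi)\,(\gamma-\gamma_S(\xi))(\xi-\chi)\big],\qquad\gamma\in U,$$

sum to $h_U-h_S$. Choose a vertex $\pi$ of the polytope

$$\Big\{\pi\in[0,1]^U:\ \sum\pi_\gamma d_\gamma=\alpha(h_U-h_S),\ \ \sum\pi_\gamma=\alpha|U|\Big\},$$

which contains $\pi\equiv\alpha$. There are $m+2$ scalar equations, so at most $m+2$ coordinates are fractional. Thus $S'=S\cup\{\gamma:\pi_\gamma>0\}$ has the stated size.

On $C_\gamma$, the vector $\pi_\gamma\gamma+(1-\pi_\gamma)\gamma_S(\xi)$ lies in the convex hull of $S'$. Hence

$$V_{S'}\ge h_S+\sum\pi_\gamma d_\gamma=(1-\alpha)h_S+\alpha h_U.$$

Lemma 2.2 completes the proof. ☒

**Theorem 4.1:** Let $0<\varepsilon\le1/2$ and $\bar n=(1-\lambda)|A|+\lambda|O|$. Under Assumptions 1 and 2, for every $\beta$ there is a nonempty $S'\subseteq A\cup O$ with

$$|S'|\le(1+2\varepsilon)\bar n+K,\qquad\min F_{S'}\ge z-3\beta,$$

where $K$ depends only on $m,\kappa,\varepsilon$. Under Assumption 3 it can be found in polynomial time.

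**Proof:** If $\lambda<\varepsilon$, apply Lemma 4.1 to $A$ and $O$ with $\alpha=\lambda$, and note that $|A|+\lambda|O|\le\bar n/(1-\varepsilon)\le(1+2\varepsilon)\bar n$. The case $\lambda>1-\varepsilon$ is symmetric. So assume $\varepsilon\le\lambda\le1-\varepsilon$. Then $n=|A|+|O|\le\bar n/\varepsilon$.

*Step 1: The relevant decisions.* Put $U=A\cup O$ and

$$\alpha=\varepsilon^2,\qquad\Lambda=1+2/\alpha,\qquad\rho=\alpha/(8\Lambda).$$

Choose $t\in[z-2\beta,z-\beta]$ and a point $\chi_0$ that minimizes $F_U$ to within $\beta$. Let $\Delta=F_U(\chi_0)-t$. Since $\min F_U\ge z$, we have $\Delta\ge\beta$ and

$$F_U\ge t+\Delta/2\quad\text{everywhere}.\tag{4.1}$$

By (2.1), $Y=\{\chi:F_U(\chi)\le t+\Lambda\Delta\}$ is a convex body. Round it. In the new coordinates take a grid of cubes of side $\rho/m$, and keep the cubes contained in $Y$. Their number $n_0$, and the ratio of $\operatorname{vol}Y$ to the volume of a cube, are bounded in terms of $m$ and $\varepsilon$.

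For each $\chi\in Y$, the set $(1-\rho)\chi+\rho Y\subseteq Y$ contains a ball of radius $\rho$, and therefore a kept cube. Let $Y'\subseteq Y$ be the convex hull of the kept cubes.

*Step 2: Choosing a side in each block.* Regard each $\gamma$ as the affine function $\gamma(\xi-\chi)$ of the pair $(\xi,\chi)$. Apply Theorem 3.1 on $\Omega=\Xi\times Y'\subset\mathbb R^{2m}$, with a parameter $\delta\le\varepsilon^2$ to be fixed below.

Let $A_j$ and $O_j$ be the two parts of block $j$, and let $j(s)$ be the block of $s$. Given numbers $\pi_j\in[0,1]$, let $S$ consist of $R$, all $A_j$ with $\pi_j<1$, and all $O_j$ with $\pi_j>0$. This set is admissible. On $C_a\cap C_o$ it satisfies

$$Q_S+e\ \ge\ \min(Q_A,Q_O)+(1-\pi_{j(a)})(Q_A-Q_O)^++\pi_{j(o)}(Q_O-Q_A)^+.\tag{4.2}$$

Indeed, if one of the last two terms is positive, then $S$ contains whichever of $a$ and $o$ is larger at that point.

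The right side of (4.2) is affine in $\pi$, and at $\pi\equiv\lambda$ it equals $(1-\lambda)Q_A+\lambda Q_O$. For each kept cube $I$, require its integral over $\Xi\times I$ against $f(\xi)\,d\xi\,d\chi$ to equal its value at $\pi\equiv\lambda$. Require also that

$$\sum_j\big[(1-\pi_j)|A_j|+\pi_j|O_j|\big]=\bar n.$$

These $n_0+1$ equations hold at $\pi\equiv\lambda$. A vertex of the resulting polytope has at most $n_0+1$ fractional coordinates. For the corresponding set $S$,

$$|S|\le\bar n+\delta n+1+(n_0+1)r.\tag{4.3}$$

*Step 3: A lower bound on $Y$.* For $\chi\in Y$,

$$\varepsilon\,\omega\,E|Q_A-Q_O|\le F_U-(1-\lambda)F_A-\lambda F_O\le\Lambda\Delta.$$

Theorem 3.1 and Assumption 2 therefore give

$$\omega\int_{Y'}Ee\,d\chi\le\kappa\delta\,\frac{\Lambda\Delta}\varepsilon\operatorname{vol}Y.$$

Fix $\delta$, depending only on $m,\kappa,\varepsilon$, so that the right side is at most $\alpha\Delta/8$ times the volume of a cube. By (4.2) and the choice of $\pi$, the average of $F_S$ over each kept cube is at least $t-\alpha\Delta/8$.

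Let $\chi\in Y$. The function $F_S$ is convex and $F_S\le F_U$. So on $(1-\rho)\chi+\rho Y$ we have

$$F_S-t\le(1-\rho)(F_S(\chi)-t)+\rho\Lambda\Delta.$$

This set contains a kept cube, and $\rho\Lambda=\alpha/8$. It follows that

$$F_S(\chi)\ge t-\alpha\Delta/2\qquad(\chi\in Y).\tag{4.4}$$

*Step 4: Removing the loss.* We claim that $(1-\alpha)F_S+\alpha F_U\ge t$ everywhere. On $Y$ this follows from (4.1) and (4.4).

A point outside $Y$ has the form $\chi=\chi_0+s(\chi_1-\chi_0)$, with $s>1$ and $F_U(\chi_1)=t+\Lambda\Delta$. Convexity, (4.4) and $F_S(\chi_0)\le F_U(\chi_0)=t+\Delta$ give

$$F_S(\chi)-t\ge-s\alpha\Delta/2-(s-1)\Delta\ge-2s\Delta,$$

$$F_U(\chi)-t\ge s\Lambda\Delta-(s-1)\Delta\ge2s\Delta/\alpha.$$

This proves the claim. Apply Lemma 4.1 to $S$ and $U$ with this $\alpha$. The resulting set $S'$ has $\min F_{S'}\ge t-\beta\ge z-3\beta$. Its size is as stated, by (4.3) and $(\delta+\alpha)n\le2\varepsilon\bar n$.

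*Computation.* The body $Y$ has a moderate outer radius by (2.1). It has a moderate reciprocal inner radius because $\Delta\ge\beta$ and $F_U$ has a moderate Lipschitz constant. So it can be rounded in polynomial time. A cube is tested for containment at its vertices. The equations in Step 2 do not involve $e$, and their coefficients are integrals of polynomials over rational polytopes in $\mathbb R^{2m}$. ☒

**Theorem 4.2:** For all $m$, $\kappa$ and $\varepsilon>0$ there is $K$ with the following property. For every problem satisfying Assumptions 1 and 2, and every $N$, some partition $P$ into at most $(1+\varepsilon)N+K$ convex cells has

$$z(P)\ge\bar z_N\ge z_N.$$

**Proof:** Let $\chi^*$ minimize $\varphi+v_N$. Then $-\partial\varphi(\chi^*)$ contains a convex combination of the gradients $\nabla V_S(\chi^*)$ of sets attaining $v_N(\chi^*)$. By Carathéodory's theorem, $m+1$ sets suffice. They form a mixture of size at most $N$ and value $\bar z_N$.

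Choose $\varepsilon_1\in(0,1/2]$ with $(1+2\varepsilon_1)^{m+2}\le1+\varepsilon$. Apply Theorem 4.1 at most $m$ times, with parameter $\varepsilon_1$. This gives one set $S$ with

$$|S|\le(1+\varepsilon)N+K,\qquad\min(\varphi+V_S)\ge\bar z_N-3m\beta.$$

The constant $K$ does not depend on $\beta$, and $\mathcal V$ has finitely many subsets. So one such set works for all $\beta$. Lemmas 2.1 and 2.2 turn it into the required partition. ☒

## Section 5: Solving the Partition Selection Problem

The preceding proof starts from sets attaining $v_N$, which we cannot afford to enumerate. We instead charge a price $\tau\ge0$ for each vertex and search locally.

Take $\varepsilon_1$ as in that proof, with $\varepsilon_1$ and $\kappa$ rational. Put $\delta=\varepsilon_1/(16\kappa)$ and $N'=(1+\varepsilon_1)N+2$. Let $r$ be given by Theorem 3.1 for this $\delta$ and $d=m$.

**ALGORITHM 1** (input: $\chi$ and $\tau$)

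**Step 0:** Set $A=\mathcal V$ and $\tau'=\tau(1+\kappa\delta)/(1-2\delta)$. If $\tau=0$, return $A$.

**Step 1:** Examine every nonempty set obtained from $A$ by deleting at most $r$ vertices and adding at most $r$ vertices.

**Step 2:** If one of them increases $V_A(\chi)-\tau'|A|$ by more than $\delta\tau'$, replace $A$ by it and go to Step 1. Otherwise return $A$.

**Lemma 5.1:** Under Assumptions 1–3, Algorithm 1 runs in polynomial time, and its output satisfies

$$V_A(\chi)+\tau(N'-|A|)\ge v_N(\chi).$$

**Proof:** The case $\tau=0$ is clear. Otherwise the objective can increase by at most $\tau'|\mathcal V|$ in total, so there are at most $|\mathcal V|/\delta$ replacements. Since $m$ is fixed, $|\mathcal V|$ is polynomial.

We suppress $\chi$. Let $O$ attain $v_N$, and apply Theorem 3.1 to $A$ and $O$ on $\Omega=\Xi$. For each block $j$, form $S_j$ from $A$ by deleting $A_j\setminus R$ and then adding $O_j$. These sets are admissible, and

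$$\sum_j(Q_{S_j}-Q_A)\ge Q_O-Q_A-e.\tag{5.1}$$

To see this, consider a point of $C_a\cap C_o$. All terms with $j\ne j(a)$ are nonnegative. If $j(a)=j(o)$, that term is at least $Q_O-Q_A$. Otherwise term $j(o)$ is at least $(Q_O-Q_A)^+$, and term $j(a)$ is at least $-(Q_A-Q_O)^+-e$.

At termination, $V_{S_j}-V_A\le\tau'(|O_j|-|A_j\setminus R|+\delta)$. There are at most $n=|A|+|O|$ blocks, and $|R|\le\delta n+1$. Summing, and using (5.1) and Assumption 2, we obtain

$$V_O-V_A-\kappa\delta\,E|Q_A-Q_O|\le\tau'\big[(1+2\delta)N+1-(1-2\delta)|A|\big].$$

Adding one vertex to $A$ increases $V_A$ by at most $2\tau'$. Hence $E(Q_O-Q_A)^+\le2N\tau'$, and so $E|Q_A-Q_O|\le4N\tau'-(V_O-V_A)$. Substitution gives

$$V_O-V_A\le\tau\Big[\frac{(1+6\kappa\delta)N+1}{1-2\delta}-|A|\Big]\le\tau(N'-|A|).$$

☒

We can now state the complete procedure. Let $\bar\tau$ be a moderate rational upper bound on $z^*-z_1+1$.

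**ALGORITHM 2** (input: $N$ and $b$)

**Step 0:** Set $\beta=2^{-b}/(3m+5)$.

**Step 1:** Run the ellipsoid method on $D\times[0,\bar\tau]$. At a query point $(\chi_i,\tau_i)$, obtain a set $S_i$ from Algorithm 1 and a supporting affine function $\varphi_i$ of $\varphi$ at $\chi_i$. Define

$$a_i(\chi,\tau)=\varphi_i(\chi)+h_{S_i,\chi_i}(\chi)+\tau(N'-|S_i|).$$

Discard the points where $a_i\ge a_i(\chi_i,\tau_i)$. Stop when the remaining volume is as small as the proof below requires.

**Step 2:** By linear programming, find a convex combination $\sum\lambda_ia_i$ with the largest minimum over the box. Reduce it to at most $m+2$ terms.

**Step 3:** Apply Theorem 4.1, with parameter $\varepsilon_1$, to the mixture $(\lambda_i,S_i)$ until one set $S$ remains.

**Step 4:** Obtain $\bar\chi$ from Lemma 2.2 with $G=V_S$, and return $P(S,\bar\chi)$.

**Theorem 5.1:** Fix $m$, $\kappa$ and $\varepsilon>0$. Under Assumptions 1–3, Algorithm 2 runs in time polynomial in $b$ and the length of the input. It returns a partition $P$ into at most $(1+\varepsilon)N+K(m,\kappa,\varepsilon)$ rational convex polyhedral cells, with

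$$z(P)\ge\bar z_N-2^{-b}\ge z_N-2^{-b}.$$

**Proof:** By Lemmas 2.1 and 5.1,

$$a_i(\chi_i,\tau_i)\ge\varphi(\chi_i)+v_N(\chi_i)\ge\bar z_N.$$

So $\max_ia_i\ge\bar z_N$ at every discarded point. The slopes of the $a_i$ have a common moderate bound. If $\max_ia_i<\bar z_N-\beta$ somewhere in the box, then a neighborhood of that point has not been discarded, and the reciprocal of its volume has a moderate bound known in advance. Polynomially many steps exclude this. Thus $\max_ia_i\ge\bar z_N-\beta$ on the whole box. (If some $a_i$ is constant, this holds at once.)

By linear programming duality, the combination in Step 2 is also at least $\bar z_N-\beta$ on the box. Fix its $m+1$ slopes and the sum of the weights, and maximize the constant term. A basic optimal solution has at most $m+2$ positive weights.

At $\tau=0$ we have $\sum\lambda_ia_i\le\varphi+\sum\lambda_iV_{S_i}$. So the mixture has value at least $\bar z_N-\beta$. At $\tau=\bar\tau$ and $\chi=Tx^*$, with $x^*$ optimal in (1.1), we obtain

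$$z^*+\bar\tau\Big(N'-\sum\lambda_i|S_i|\Big)\ge\bar z_N-\beta\ge z_1-1.$$

So the mixture has size at most $N'+1$.

Step 3 uses Theorem 4.1 at most $m+1$ times. It gives $|S|\le(1+2\varepsilon_1)^{m+2}N+K\le(1+\varepsilon)N+K$, and loses at most $3(m+1)\beta$ in value. By Lemmas 2.1 and 2.2, Step 4 loses at most $\beta$. The total loss is at most $(3m+5)\beta=2^{-b}$. Each step takes polynomial time. ☒

## Section 6: Two Examples

The first example shows that Theorem 5.1 needs extra cells unless P = NP.

**Theorem 6.1:** Let $m=2$, and let $\xi$ be uniform on a rectangle. Finding a partition $P$ into at most two rational polyhedral cells with $z(P)\ge z_2-2^{-b}$, where $b$ is given in unary, is NP-hard.

**Proof:** We first give a version of a construction of Pardalos and Vavasis [17]. Given an instance $a_1,\dots,a_n$ of PARTITION, take variables $u_i,y_i\in[0,1]$ with $\sum a_iu_i=\frac12\sum a_i$. Put $v_0=s_0=0$ and impose

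$$v_i=\frac{v_{i-1}}8+u_i,\qquad s_i=\frac{s_{i-1}}{64}+u_i+2y_i,\qquad y_i\ge\frac{v_{i-1}}8-\frac{1-u_i}4.$$

This defines a nonempty polytope $\Pi$, on which $0\le v_i\le8/7$. Multiplying the last constraint by $u_i$ and using $y_i\ge u_iy_i$ gives

$$s_i-v_i^2\ge\frac{s_{i-1}-v_{i-1}^2}{64}+\frac{u_i(1-u_i)}2.$$

For binary $u$, equality is attained with $y_i=u_iv_{i-1}/8$.

Put $v=\frac12+\frac{v_n}8\in[\frac12,\frac23]$ and $s=\frac14+\frac{v_n}8+\frac{s_n}{64}$, so that $v^2-s=(v_n^2-s_n)/64$. Then $\max_\Pi(v^2-s)$ is zero if the instance is solvable, and negative otherwise. The maximum is attained at a vertex, so in the second case its absolute value has a moderate reciprocal.

Let $\Gamma$ be the triangle with vertices $(1,0)$, $(0,1)$, $(-1,0)$, and denote their first coordinates by $t_1,t_2,t_3$. For the moment let $\xi=(\xi_1,0)$, with $\xi_1$ uniform on $[-1,1]$. Suppose $\gamma\in\Gamma$ has barycentric coordinates $\pi_i$ and first coordinate $\bar t$. Let $g(\gamma)$ be the maximum of $\sum p_C\gamma_C\xi_C$ over partitions with at most two cells and vectors $\gamma_C\in\Gamma$ with $\sum p_C\gamma_C=\gamma$.

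Let the first cell $C$ have probability $p$, and let $w_i/p$ be the barycentric coordinates of $\gamma_C$. The possible vectors $w$ are exactly those with $0\le w_i\le\pi_i$. We have $|E\,1_C\xi_1|\le p(1-p)$, with equality and either sign for an end interval. So the best value for a given $w$ is $|\sum w_i(t_i-\bar t)|$, and

$$g(\gamma)=\sum_i\pi_i(t_i-\bar t)^+.$$

The point $\gamma(v)$ with barycentric coordinates $(v,\,2-3v,\,2v-1)$ has $\bar t=1-v$. Hence $g(\gamma(v))=v^2$.

Let the integer $M$ be a Lipschitz constant of $g$ in $\|\cdot\|_1$. Let the first stage choose $\chi=Tx\in[-M,M]^2$ at cost $\max_\Pi(\gamma(v)\chi-s)$. By duality this is a linear first stage of polynomial size, and its variables can be given moderate bounds. The minimax theorem, applied for each partition, gives

$$z_2=\max_{\Pi,\ \gamma\in\Gamma}\big[g(\gamma)-s-M\|\gamma-\gamma(v)\|_1\big]=\max_\Pi(v^2-s).$$

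The same calculation holds if the cells also depend on an independent variable $\xi_2$, uniform on $[-\zeta,\zeta]$. Using $\xi_2$ as the second right-hand side changes each $z(P)$ by at most $\zeta$. For suitable $\zeta$ and $2^{-b}$ with moderate reciprocals, evaluating $z(P)$ therefore decides the instance. ☒

The second example shows that Theorem 4.2 is not a consequence of convexity and fixed dimension alone.

**Theorem 6.2:** For $m=6$ and every $N\ge2$, there is a problem satisfying Assumption 1, with a finite distribution, in which $z(P)\ge\bar z_N$ requires at least $3N/2$ cells.

**Proof:** Let $\xi$ be uniform on the points $(1,i,i^2,j,j^2,0)$, $1\le i,j\le N$, viewed as a square array. Let $X=[-1,1]$, $c=0$ and $Tx=(0,\dots,0,x)$. Let $\Gamma$ be the convex hull of $N$ *row vectors* and $N$ *column vectors*, chosen so that $\gamma(\xi-Tx)$ equals $x-(i-k)^2$ for row $k$ and $-x-(j-k)^2$ for column $k$.

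For each $x$, partitioning by rows or by columns gives the exact value $|x|$. So $\bar z_N=0$.

Suppose $z(P)\ge0$. By duality, each cell can be assigned a convex combination of these vectors that incurs no quadratic penalty, in such a way that rows and columns each receive total probability weight $1/2$. A cell with two or more points must then lie in one row and use only that row vector, or do the same with a column. Call these row cells and column cells.

If $a\ge1$ rows have no row cell and $a'\ge1$ columns have no column cell, their $aa'$ crossings are singleton cells. Then

$$|P|\ge2N-a-a'+aa'\ge2N-1\ge3N/2.$$

Otherwise, by symmetry, every row has a row cell. The column weight $1/2$ is carried by other cells, each of probability at most $1/N$. Again $|P|\ge3N/2$. ☒

## Conclusion

We have treated partition selection with the first-stage decision free to respond to the partition. In fixed dimension, and for a density of bounded ratio on a convex support, $N+o(N)$ cells chosen before the decision give as good a bound as $N$ cells chosen after it. For rational data and piecewise polynomial densities, $(1+\varepsilon)N+K$ such cells can be found in polynomial time, to any prescribed number of binary digits.

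The constant $K$ and the exponent of the running time are large, so the results say little for small $N$. The partitions obtained for different $N$ need not refine one another. We do not know whether $N+K(m,\kappa)$ cells always suffice, or whether exactly $N$ cells with error at most $(1+\varepsilon)(z^*-z_N)$ can be found in polynomial time.
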